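# The Optimal Rate of ε-Stabilization in Joint Identification and Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the closed-loop spectral radius of a partly unknown stochastic linear system can be driven to zero from noisy state measurements. The input matrix and measurement covariance are known, the unknown parameters enter affinely and range over a compact set of controllable models, and gains are bounded. An adaptive scheme with no initial stabilizing gain keeps all state moments bounded. With probability $1-\gamma$, it keeps the spectral radius below $\epsilon$ after $O(\epsilon^{-2\alpha}\log(1/\gamma))$ steps, where $\alpha$ is a rational number defined by a minimum over deadbeat gains. For $\alpha>0$ and nondegenerate process noise, this rate is locally minimax optimal at interior parameters, up to plant-dependent constants, among policies with bounded mean-square state. For a large enough gain bound, $\alpha$ is at most the controllability index, with equality when the whole state matrix is unknown.

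## 1. INTRODUCTION

A controller that learns its plant during operation can push the closed-loop poles toward the origin only as far as its data permit. Somarakis et al. (2020) ask when a learned gain $K_t$ achieves $\rho(A-BK_t)<\epsilon$ with probability $1-\gamma$. For a system with $n$ states, the condition in their Theorem 8 takes order $\gamma^{-2}\epsilon^{-2n}$ steps to hold, for fixed contraction factors. That theorem assumes a strongly convex limiting likelihood. It also assumes that the adaptive loop is already stable, a possible circularity that the authors point out. With a different estimator and gain rule, we remove both assumptions and find the optimal dependence on $\epsilon$ and $\gamma$.

*Related Literature* Finite-time guarantees for learned stabilizing gains appear in (Faradonbeh et al., 2019) and (Dean et al., 2020), the latter through robust design over a confidence set. The closest lower bounds are those of (Tsiamis et al., 2022). For the target $\rho<1$, they show that the worst-case sample size over a class of plants is exponential in the controllability index, with different exponents in the upper and lower bounds. Zeng et al. (2023) derive hardness from nearby plants that share no stabilizing gain, a reduction we also use. These two works allow $B$ to be unknown and track the dimension. We fix the plant, take $B$ as known, and track $\epsilon$. We know of no earlier matching bounds for this problem.

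Several of our tools are classical: Newton polygons for eigenvalue perturbation (Moro et al., 1997), minimum-time deadbeat gains (O'Reilly, 1981), omitted-value theorems in simultaneous stabilization (Blondel, 1994), and bias-compensated least squares (Söderström, 2007; Zhang et al., 2025). Switching through a finite list of gains goes back to (Fu and Barmish, 1986), and Shakouri et al. (2026) use it to obtain prescribed decay rates without noise. Rejecting a learned gain at a growing threshold follows (Wang and Janson, 2021).

*Contribution* We attach an exponent $\alpha$ to every controllable plant and every affine uncertainty structure. Under the conditions in the abstract, the best spectral radius attainable at time $t$ has order

$$\big(\log(1/\gamma)/t\big)^{1/(2\alpha)}.$$

Theorem 6 proves stability of our adaptive loop, Theorem 7 gives the upper bound, and Theorem 8 gives the lower bound. When all of $A$ is unknown, the lower bound also covers dynamic linear controllers of any order and gain. Proposition 9 evaluates $\alpha$ in several cases and shows that every rational number at least one occurs.

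## 2. NOTATIONS & DEFINITIONS

We write $\|\cdot\|$ for the Euclidean or operator norm, $\rho$ for the spectral radius, and $e_i$ for the coordinate vectors. The controllability index $\nu$ of $(A,B)$ is the least $j$ for which $[B,AB,\dots,A^{j-1}B]$ has rank $n$. It is invariant under feedback. A gain $K$ is *deadbeat* if $A-BK$ is nilpotent. For $\gamma\in(0,1/2]$, put

$$r(t)=\sqrt{\log(1/\gamma)/t}.$$

Positive constants $c,C$ may change from line to line. They depend on the known problem data and on $x_0$, but never on $t$, $\gamma$ or $\epsilon$. They do not depend on the unknown parameter unless we say so.

## 3. PROBLEM SETUP

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+\xi_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^q$ and deterministic $x_0$. The vectors $w_t\sim\mathcal N(\mu,\Sigma)$ and $\xi_t\sim\mathcal N(0,\Xi)$ are all independent. The matrices $B$ and $\Xi\succeq0$ are known.

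### 3.1 Identification Vector

The unknown parameter is $\theta=(a,\theta')$, where $a\in\mathbb R^d$ and

$$A=A_a=A_0+\textstyle\sum_{i=1}^d a_iE_i$$

for known, linearly independent $E_i$. The pair $(\mu,\Sigma)$ is a known injective affine function of $\theta'$. This includes the case where some entries of $A,\mu,\Sigma$ are unknown. The parameter lies in a known compact set $\Theta$ on which $\Sigma\succeq0$. We denote the projection of $\Theta$ onto the $a$ coordinates by $\Theta_A$.

*Assumption 1.* The pair $(A_a,B)$ is controllable for every $a\in\Theta_A$.

### 3.2 Output Feedback Control

We apply

$$u_t=-K_ty_t+v_t,\qquad K_t\in\mathcal K=\{K:\|K\|\le\bar K\}, \tag{2}$$

with independent probing signals $v_t\sim\mathcal N(0,I_q)$. The bound $\bar K$ is any number for which $\mathcal K$ contains a deadbeat gain for each $a\in\Theta_A$. Such a number exists by compactness and the following standard fact.

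*Lemma 2.* If $(A,B)$ has controllability index $\nu$, there is a gain $K(A',B')$, continuous near $(A,B)$, with $(A'-B'K)^\nu=0$.

*Proof.* Discard redundant inputs so that $B$ has full column rank. A continuous change of coordinates gives $B'=[I;0]$. If $\nu=1$, take $K=A'$. Otherwise the unactuated states obey $x_2^+=A_{21}x_1+A_{22}x_2$, and $(A_{22},A_{21})$ has index $\nu-1$ at the base point. Take a gain $K'$ for this pair by induction, and choose $u$ so that $x_1^++K'x_2^+=0$. From time one onward, $x_2$ evolves under $A_{22}-A_{21}K'$. Hence the state vanishes at time $\nu$. ∎

## 4. PRELIMINARY RESULTS

### 4.1 The Stabilization Exponent

Using multi-indices $\beta\in\mathbb N^d$, expand

$$\det(zI-A_{a+\delta}+BK)=z^n+\sum_{k=1}^n\sum_{|\beta|\le k}\chi_{k\beta}(a,K)\,\delta^\beta z^{n-k}.$$

The gain $K$ is deadbeat at $a$ exactly when all $\chi_{k0}(a,K)$ vanish.

*Definition 3.* For $K$ deadbeat at $a$, let

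$$\alpha(a,K)=\max\{k/|\beta|:\chi_{k\beta}(a,K)\ne0\},$$

with $\max\emptyset=0$. The *stabilization exponent* is

$$\alpha(a)=\min\{\alpha(a,K):K\in\mathcal K\text{ deadbeat at }a\}.$$

Only finitely many values are possible, so the minimum is attained. If $\alpha(a)=0$, one gain is deadbeat for every model and nothing has to be learned. We exclude this case until Section 7. Thus $1\le\alpha(a)\le n$.

### 4.2 The Design Function

For $r>0$, define

$$\Psi(a,r,K)=\max_{k,\beta}\big(|\chi_{k\beta}(a,K)|\,r^{|\beta|}\big)^{1/k}.$$

This function is continuous in $K$ and nondecreasing in $r$. Up to constants, it is the worst spectral radius over a ball of models of radius $r$.

*Lemma 4.* There is a finite set $\mathcal G$ in the unit ball of $\mathbb R^d$ such that (a)–(c) hold for all $a,b,K$ and $r>0$.

(a) $\rho(A_b-BK)\le C(1+\|b-a\|/r)\,\Psi(a,r,K)$.

(b) At least three quarters of the points $g\in\mathcal G$ satisfy $\rho(A_{a+rg}-BK)\ge c\,\Psi(a,r,K)$.

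(c) $\Psi(b,r,K)\le C(1+\|b-a\|/r)\,\Psi(a,r,K)$.

(d) If $a\in\Theta_A$ and $K_a$ attains $\alpha(a)$, then $\Psi(a,r,K_a)\le Cr^{1/\alpha(a)}$ for $r\le1+\operatorname{diam}\Theta_A$.

(e) For each $a\in\Theta_A$ there is $c_a>0$ such that $\Psi(a,r,K)\ge c_ar^{1/\alpha(a)}$ for all $K\in\mathcal K$ and $r\le1$.

*Proof.* (a) The coefficient $p_k$ of $z^{n-k}$ in $\det(zI-A_b+BK)$ is a sum of at most $(d+1)^k$ terms. Each is bounded by $(1+\|b-a\|/r)^k\Psi^k$. Every root has modulus at most $2\max_k|p_k|^{1/k}$.

(b) Let $\mathcal G$ be a product grid with $4n$ points per axis. A nonzero polynomial of degree at most $n$ vanishes on at most a quarter of $\mathcal G$ (Schwartz, 1980). So if $S\subset\mathcal G$ contains more than a quarter of the points, $\max_S|p|$ is a norm on these polynomials. There are finitely many such $S$, so every coefficient of $p$ is at most $C\max_S|p|$.

Apply this to $p(g)=\sum_\beta\chi_{k\beta}r^{|\beta|}g^\beta$, which satisfies $|p(g)|\le\binom nk\rho(A_{a+rg}-BK)^k$. We obtain

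$$\Psi(a,r,K)\le C\max_{g\in S}\rho(A_{a+rg}-BK).$$

Hence at most a quarter of the grid has spectral radius below $\Psi/C$.

(c) Apply (b) at $b$, and bound the resulting spectral radius by (a).

(d) The coefficients are bounded on $\Theta_A\times\mathcal K$. Each nonzero one has $1/\alpha(a)\le|\beta|/k\le1$.

(e) Put

$$\Phi(K)=\max\{|\chi_{k\beta}(a,K)|^{1/k}:k\ge\alpha(a)|\beta|\}.$$

For $r\le1$ we have $\Psi(a,r,K)\ge\Phi(K)r^{1/\alpha(a)}$. If $\Phi(K)=0$, then $K$ is deadbeat, since $\beta=0$ is included in the maximum. It also has $\alpha(a,K)<\alpha(a)$, which is impossible in $\mathcal K$. The continuous function $\Phi$ therefore has a positive minimum on $\mathcal K$. ∎

## 5. SUPERVISED IDENTIFICATION AND CONTROL

### 5.1 The Estimator

Put $y_s^+=y_{s+1}-Bu_s$. Then

$$y_s^+=Ay_s+\mu+\eta_s,\qquad \eta_s=w_s-\mu+\xi_{s+1}-A\xi_s. \tag{3}$$

Since $\mathbb E[\eta_sy_s^T]=-A\Xi$, regression on $y_s$ is biased. We therefore use bias compensation in place of the one-step likelihood of (Somarakis et al., 2020).

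At time $t$, let $\bar f$ be the mean of $f_0,\dots,f_{t-1}$, and let $\langle f,g\rangle=\sum_{s<t}(f_s-\bar f)(g_s-\bar g)^T$. With $\dagger$ denoting the pseudoinverse, set

$$\hat\Gamma=\langle y,y\rangle-t\Xi,\qquad \tilde A=\langle y^+,y\rangle\hat\Gamma^\dagger,$$

$$\tilde\mu=\overline{y^+}-\tilde A\bar y,\qquad \tilde\Sigma=t^{-1}\big(\langle y^+,y^+\rangle-\tilde A\hat\Gamma\tilde A^T\big)-\Xi.$$

Let $\hat a_t\in\Theta_A$ give the matrix $A_a$ nearest to $\tilde A$. Let $\hat\theta_t\in\Theta$ give the model nearest to $(\tilde A,\tilde\mu,\tilde\Sigma)$. All minimizers are selected measurably.

### 5.2 The Control Scheme

Let $L\ge1$ bound $\|A_a-BK\|$ on $\Theta_A\times\mathcal K$. Fix $\ell\ge n$ such that

$$\|F\|\le L,\ \ \rho(F)\le\tfrac12\quad\Longrightarrow\quad\|F^\ell\|\le\tfrac14. \tag{4}$$

This is possible by Cauchy's formula, because the resolvents of these matrices are uniformly bounded on $|z|=3/4$. By compactness, there is also a list $K^{(1)},\dots,K^{(J)}\in\mathcal K$ such that every $a\in\Theta_A$ has $\rho(A_a-BK^{(l)})\le1/2$ for some $l$.

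*Block* $j\ge0$ consists of the times $j\ell\le s<(j+1)\ell$. The gain is constant on each block, and we write $Y_j=\|y_{j\ell}\|$. *Epoch* $i\ge0$ consists of the blocks $2^i\le j<2^{i+1}$ and starts at time $T_i=\ell2^i$. At that time we compute

$$\hat K_i\in\operatorname*{argmin}_{K\in\mathcal K}\Psi(\hat a_{T_i},r_i,K),\qquad r_i=\min\{r_{\max},r(T_i)\}. \tag{5}$$

Put $M_i=1+\|\hat a_{T_i}-a\|/r_i$. For $r_{\max}\le1$, Lemma 4(a),(d) give

$$\rho(A_a-B\hat K_i)\le C_0M_i\,r_i^{1/n}. \tag{6}$$

Fix $r_{\max}\le1$ so that $C_0r_{\max}^{1/n}\le1/4$. The scheme keeps a pointer into the list and follows two rules.

i. Epoch $i$ starts with $\hat K_i$. This gain is *rejected* after the first block in which $Y_{j+1}>Y_j/2+\sqrt{T_i}$.

ii. In block $0$, and from a rejection to the end of that epoch, the list gain at the pointer is used. After each such block with $Y_{j+1}>Y_j/2$, the pointer advances cyclically by one. It moves at no other time.

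The scheme uses $\gamma$, but it needs neither $\epsilon$ nor $\alpha$.

### 5.3 Convergence Analysis

*Lemma 5.* Suppose that $1+\mathbb E\|x_s\|^2\le P$ for all $s\le t$. Let $h\ge1$ and $H=h+\log P$. With probability at least $1-Ce^{-h}$,

$$\|\hat a_t-a\|\le C\sqrt{H/t},\qquad\|\hat\theta_t-\theta\|\le C(1+\|\bar y\|)\sqrt{H/t}.$$

*Proof.* Since $\Theta$ is bounded, we may assume $H\le ct$ for a small $c$. We intersect a bounded number of events, each with failure probability at most $Ce^{-h}$.

*Step 1: martingale bounds.* Let $\phi_s$ be predictable. Let the adapted scalars $\omega_s$ be conditionally centered Gaussian with variance at most $\sigma^2$. For fixed $\lambda>0$, put $W=\lambda I+\sum\phi_s\phi_s^T$. Theorem 1 of (Abbasi-Yadkori et al., 2011) gives, with probability at least $1-e^{-h}$,

$$\Big\|W^{-1/2}\sum\omega_s\phi_s\Big\|^2\le\sigma^2\big(2h+\log\det(W/\lambda)\big).$$

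Apply this to at most $t$ terms $\phi_s=(f_s,1)$ with $1+\mathbb E\|f_s\|^2\le P$, and take $\lambda=te^{-H}$. By Markov's inequality, the sample mean of $\|\phi_s\|^2$ is at most $e^H$. Hence $\log\det(W/\lambda)\le CH$, and $g=(v,-v^T\bar f)$ satisfies $g^TWg\le v^T(\langle f,f\rangle+tI)v$.

For vector $\omega_s$ with bounded conditional covariance, Cauchy–Schwarz in each coordinate now gives

$$\|v^T\langle f,\omega\rangle\|^2\le CH\,v^T(\langle f,f\rangle+tI)v\quad\text{for all }v. \tag{7}$$

We also use Bernstein's inequality: a sum of at most $t$ martingale differences with uniformly bounded conditional subexponential norms is $O(\sqrt{tH})$. Treating even and odd times separately, it shows that

$$t\bar\eta,\quad\langle\xi,\xi\rangle-t\Xi,\quad\langle\eta,\xi\rangle+tA\Xi,\quad\langle\eta,\eta\rangle-t(\Sigma+\Xi+A\Xi A^T) \tag{8}$$

all have norm at most $C\sqrt{tH}$.

*Step 2: excitation.* Condition on the states, outputs and past inputs at time $j\ell$. The gain $K$ of block $j$ is then fixed. Thus $x_{(j+1)\ell}=f_j+\omega_j$, where $f_j$ is the conditional mean and $\omega_j$ is conditionally centered Gaussian.

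The covariance of $\omega_j$ is at most $CI$. Because of the probing signal, it is at least the $\ell$-step controllability Gramian of $(A-BK,B)$. This Gramian is at least $cI$ by Assumption 1 and compactness.

Form the centered sums over the block ends before time $t$. Bernstein's inequality gives $\langle\omega,\omega\rangle\succeq(ct-C\sqrt{tH})I$. Let $\Gamma=\langle x,x\rangle$, summed over all $s<t$. Dropping terms cannot increase a centered sum of squares. So for unit $v$ and $Q=v^T\langle f,f\rangle v$, inequality (7) gives

$$v^T\Gamma v\ge Q-C\sqrt{H(Q+t)}+ct-C\sqrt{tH}\ge ct/2.$$

*Step 3: errors.* The state $x_s$ depends only on noises and probing signals with index below $s$. Hence (7) applies with $f=x$ and with $\omega_s$ equal to each of $w_s-\mu$, $\xi_s$ and $\xi_{s+1}$. Put $Z=\langle\eta,y\rangle+tA\Xi$. By (7), (8) and Step 2,

$$\|Z\Gamma^{-1/2}\|\le C\sqrt H,\qquad\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|\le C\sqrt{H/t}\le\tfrac12.$$

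Substituting (3) into the estimator gives

$$\tilde A-A=Z\hat\Gamma^{-1},\qquad\tilde\mu-\mu=\bar\eta-(\tilde A-A)\bar y,$$

$$\tilde\Sigma=t^{-1}\big(\langle\eta,\eta\rangle-Z\hat\Gamma^{-1}Z^T\big)-\Xi-A\Xi A^T.$$

The errors in $\tilde A$ and $\tilde\Sigma$ are thus $O(\sqrt{H/t})$, and the error in $\tilde\mu$ has the extra factor $1+\|\bar y\|$. Passing to a nearest model at most doubles the error, and the parametrization is affine and injective. ∎

*Theorem 6.* Under Assumption 1, for every $p\ge1$ there is $C_p$ such that the scheme satisfies, for all $\theta\in\Theta$, $\gamma\in(0,1/2]$ and $t\ge1$,

$$\mathbb E_\theta\|x_t\|^p\le C_p,\qquad\mathbb E_\theta\|\hat\theta_t-\theta\|^p\le C_pt^{-p/2}.$$

*Proof.* By (2) and (3), $y_{s+1}=(A-BK_s)y_s+Bv_s+\mu+\eta_s$. Put

$$N_j=L^\ell\sum_{s\text{ in block }j}\|Bv_s+\mu+\eta_s\|.$$

Then $\mathbb P(N_j>R)\le Ce^{-cR^2}$. Throughout block $j$ and at its endpoint, $\|y_s\|\le L^\ell Y_j+N_j$. Call a gain *good* if $\rho(A-BK)\le1/2$. By (4), a good gain gives

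$$Y_{j+1}\le Y_j/4+N_j. \tag{9}$$

Fix a good gain in the list. Let $D_j\in\{0,\dots,J-1\}$ be the number of advances needed to reach it from the pointer at time $j\ell$. Put $\Lambda=2L^\ell$ and $V_j=\Lambda^{D_j}Y_j$. Let $\mathcal B_i$ be the event that $\hat K_i$ is not good. There are six cases for block $j$.

- A list gain is used and the pointer stays. Then $V_{j+1}\le V_j/2$.
- The pointer advances and $D_j\ge1$. Then $V_{j+1}\le\Lambda^{D_j-1}(L^\ell Y_j+N_j)\le V_j/2+\Lambda^JN_j$.
- The pointer advances and $D_j=0$. Then (9) and $Y_{j+1}>Y_j/2$ give $Y_{j+1}\le2N_j$, so $V_{j+1}\le\Lambda^JN_j$.
- A good $\hat K_i$ is used. Then $V_{j+1}\le V_j/4+\Lambda^JN_j$.
- On $\mathcal B_i$, the gain $\hat K_i$ is used and kept. Then $V_{j+1}\le V_j/2+\Lambda^J\sqrt{T_i}$.
- On $\mathcal B_i$, the gain $\hat K_i$ is used and rejected. Then $V_{j+1}\le\Lambda V_j/2+\Lambda^JN_j$.

The last case occurs at most once per epoch, and $m$ consecutive blocks meet at most $2+\log_2m$ epochs. The product of $m$ consecutive multipliers is therefore at most $2^{-m}\Lambda^{2+\log_2m}\le C(3/4)^m$. Writing $i(l)$ for the epoch of block $l$, we obtain

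$$Y_j\le C(3/4)^jY_0+C\sum_{l<j}(3/4)^{j-l}\Big(N_l+\sqrt{T_{i(l)}}\,\mathbf 1_{\mathcal B_{i(l)}}\Big), \tag{10}$$

where the indicator term is absent for $l=0$.

Bounding the indicators by one gives $\mathbb E\|x_t\|^2\le C(1+t)$. Next, (6) shows that $\mathcal B_i$ requires

$$\|\hat a_{T_i}-a\|>r_i^{1-1/n}/(4C_0)\ge c\,T_i^{-1/2+1/(2n)}.$$

Apply Lemma 5 with $P=C(1+T_i)$ and $h$ a small multiple of $T_i^{1/n}$. It gives $\mathbb P(\mathcal B_i)\le C\exp(-cT_i^{1/n})$. Thus $\sqrt{T_i}\,\mathbf 1_{\mathcal B_i}$ is bounded in every $L^p$, uniformly in $i$ and $\gamma$. Minkowski's inequality in (10) proves the first claim.

Lemma 5 now holds with $P=C$. So $\sqrt t\,\|\hat\theta_t-\theta\|/(1+\|\bar y\|)$ has a uniformly sub-Gaussian tail. Cauchy–Schwarz and the first claim give the second. ∎

## 6. PROBABILISTIC STABILIZATION AT THE OPTIMAL RATE

### 6.1 Upper Bound

The main result concerns the gains that the scheme actually applies.

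*Theorem 7.* Let Assumption 1 hold, and let $\theta=(a,\theta')\in\Theta$, $\gamma\in(0,1/2]$ and $t\ge C\log(1/\gamma)$. With $\mathbb P_\theta$-probability at least $1-\gamma$, for all $s\ge t$ and all $a_*\in\Theta_A$,

$$\rho(A_a-BK_s)\le C\big(1+\log(s/t)\big)\big(r(s)+\|a-a_*\|\big)^{1/\alpha(a_*)}. \tag{11}$$

In particular, for every $\epsilon\in(0,1)$,

$$\mathbb P_\theta\Big(\rho(A_a-BK_s)<\epsilon\ \text{ for all }s\ge C\epsilon^{-2\alpha(a)}\log(1/\gamma)\Big)\ge1-\gamma. \tag{12}$$

*Proof.* Let $i_0$ be the epoch containing $t$. For $t\ge C\log(1/\gamma)$, we have $r_i=r(T_i)$ for all $i\ge i_0$. Apply Lemma 5 at each $T_i$, with $P=C$ and $h=\log(1/\gamma)+i-i_0+C$. With probability at least $1-\gamma/2$,

$$M_i^2\le C(1+i-i_0)\quad\text{for all }i\ge i_0. \tag{13}$$

On this event, the right side of (6) is at most

$$C\sqrt{1+i-i_0}\;2^{-(i-i_0)/(2n)}\,r(t)^{1/n}.$$

This is at most $1/2$ once $t/\log(1/\gamma)$ is large enough, so every $\hat K_i$ with $i\ge i_0$ is good. By (9), a good gain is rejected only if $N_j>\sqrt{T_i}$ for some block $j$ of its epoch. The probability that this occurs in any epoch $i\ge i_0$ is at most

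$$\sum_{i\ge i_0}C2^ie^{-cT_i}\le Ce^{-ct}\le\gamma/2.$$

Hence, with probability at least $1-\gamma$, inequality (13) holds and $K_s=\hat K_i$ throughout every epoch $i\ge i_0$.

Let $K_*$ attain $\alpha(a_*)$, and put $r'=r_i+\|a-a_*\|$. Then $\|\hat a_{T_i}-a_*\|/r'\le M_i$. Using in turn Lemma 4(a), the choice (5) with monotonicity in $r$, and Lemma 4(c),(d),

$$\begin{aligned}
\rho(A_a-B\hat K_i)&\le CM_i\,\Psi(\hat a_{T_i},r_i,\hat K_i)\le CM_i\,\Psi(\hat a_{T_i},r',K_*)\\
&\le CM_i^2\,\Psi(a_*,r',K_*)\le CM_i^2\,(r')^{1/\alpha(a_*)}.
\end{aligned}$$

For $s$ in epoch $i$, we have $r_i\le\sqrt2\,r(s)$ and $2^{i-i_0}\le2s/t$. Together with (13), this proves (11). For (12), take $a_*=a$ and note that $(1+\log u)\,u^{-1/(2n)}$ is bounded on $u\ge1$. ∎

The choice of gain matters. The rule of (Somarakis et al., 2020) accepts any $K$ with $\rho(A_{\hat a}-BK)\le\epsilon/3$. If $B=I_n$, it accepts a gain that makes $A_{\hat a}-BK$ a single nilpotent Jordan block. An error $\delta$ in the corner entry then gives spectral radius $|\delta|^{1/n}$, although $\nu=1$.

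### 6.2 Lower Bound

A *policy* is now any causal, possibly randomized rule for choosing inputs and a gain $K_t$. It need not have the form (2), and it may depend on $\theta_*$ below. The power constraint prevents it from buying information with arbitrarily large states.

*Theorem 8.* Let $\theta_*=(a_*,\theta_*')$ be an interior point of $\Theta$ at which $\Sigma\succ0$, and let $P>0$. There are $c,C>0$, depending also on $\theta_*$ and $P$, with the following property. Let $\gamma\in(0,1/2]$ and $t\ge C\log(1/\gamma)$, and take any policy with

$$\sum_{s<t}\mathbb E_{\theta_*}\|x_s\|^2\le Pt. \tag{14}$$

(a) If $K_t\in\mathcal K$, there is $\theta=(a,\theta_*')\in\Theta$ with $\|a-a_*\|\le r(t)$ such that

$$\mathbb P_\theta\Big(\rho(A_a-BK_t)\ge c\,r(t)^{1/\alpha(a_*)}\Big)>\gamma.$$

(b) Suppose that all entries of $A$ are unknown. Let the policy return, in place of $K_t$, a linear time-invariant controller of any finite order and any gain. Then the same conclusion holds for its closed-loop spectral radius, with $\alpha(a_*)$ replaced by the controllability index $\nu$ of $(A_{a_*},B)$.

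*Proof.* (a) Put $r=c_1r(t)$, with $c_1\le1$ to be chosen. For $t\ge C\log(1/\gamma)$, we have $r\le1$, and all points $(a_*+rg,\theta_*')$ with $g\in\mathcal G$ lie in $\Theta$.

By Lemma 4(b),(e), every $K\in\mathcal K$ has spectral radius at least $cr^{1/\alpha(a_*)}$ at three quarters or more of these points. Averaging over $\mathcal G$, one of them, $\theta=(a,\theta'_*)$, satisfies $\mathbb P_{\theta_*}(\mathcal E)\ge3/4$, where

$$\mathcal E=\{\rho(A_a-BK_t)\ge cr^{1/\alpha(a_*)}\}.$$

Consider the joint laws of the states, outputs, inputs and $K_t$ under $\theta_*$ and $\theta$. They differ only in the state transitions. By the chain rule and (14),

$$\mathrm{KL}(\mathbb P_{\theta_*}\|\mathbb P_\theta)=\tfrac12\sum_{s<t}\mathbb E_{\theta_*}\|\Sigma^{-1/2}(A_a-A_{a_*})x_s\|^2\le CPc_1^2\log(1/\gamma).$$

If $\mathbb P_\theta(\mathcal E)\le\gamma$, data processing bounds the same divergence below by

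$$\tfrac34\log\tfrac{3}{4\gamma}+\tfrac14\log\tfrac1{4(1-\gamma)}\ge c\log(1/\gamma).$$

The last inequality holds because the ratio of the left side to $\log(1/\gamma)$ is continuous and positive on $(0,1/2]$, with limit $3/4$ at zero. A small enough $c_1$ gives a contradiction.

(b) It suffices to find eight models within distance $r$ of $a_*$ such that every controller has spectral radius at least $cr^{1/\nu}$ on six of them. The argument in (a) then applies unchanged.

Write $A=A_{a_*}$. By the definition of $\nu$, there are vectors $f$ and $b\in\operatorname{range}B$ such that

$$f^TA^jB=0\quad(0\le j\le\nu-2),\qquad f^TA^{\nu-1}b=1.$$

Take the models $A+\delta bf^T$ with $\delta\in\{c_2r,2c_2r,\dots,8c_2r\}$, for a small constant $c_2$. For any controller, the closed-loop matrix has the form

$$\mathcal A_\delta=\begin{bmatrix}A+\delta bf^T-BK&BK'\\G&G'\end{bmatrix}.$$

Induction gives $(f^T,0)\mathcal A_0^j=(f^TA^j,0)$ for $j\le\nu-1$. By the matrix determinant lemma, $p_\delta(\zeta)=\det(I-\zeta\mathcal A_\delta)$ is affine in $\delta$, and

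$$p_\delta(\zeta)/p_0(\zeta)=1-\delta\zeta^\nu+O(\zeta^{\nu+1}).$$

Suppose that three of the eight values, $\delta_1<\delta_2<\delta_3$, have $\rho(\mathcal A_\delta)\le\epsilon$. The corresponding polynomials have no zeros in $|\zeta|<1/\epsilon$. Define

$$\varphi=\frac{\delta_3-\delta_2}{\delta_3-\delta_1}\,\frac{p_{\delta_1}}{p_{\delta_2}},\qquad\text{so that}\qquad1-\varphi=\frac{\delta_2-\delta_1}{\delta_3-\delta_1}\,\frac{p_{\delta_3}}{p_{\delta_2}}.$$

On that disc, $\varphi$ is holomorphic and omits $0$ and $1$, and $\varphi(0)\in[1/7,6/7]$. Schottky's theorem states that a holomorphic function on a disc that omits $0$ and $1$, and has modulus at most one at the center, is bounded by an absolute constant on the disc of half the radius (Conway, 1978, Ch. XII).

The coefficient of $\zeta^\nu$ in $\varphi$ is $\varphi(0)(\delta_2-\delta_1)\ge c_2r/7$. Cauchy's estimate bounds it by $C(2\epsilon)^\nu$. Hence $\epsilon\ge cr^{1/\nu}$, and at most two of the eight models have a spectral radius below this value. ∎

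The two bounds match. Take $\theta_*$ as in Theorem 8, and take $P$ at least the constant $C_2$ of Theorem 6, so that our scheme satisfies (14). Consider policies with gains in $\mathcal K$ that satisfy (14). Let $\epsilon^\star(t,\gamma)$ be the infimum of the bounds on $\rho(A_a-BK_t)$ that one such policy can guarantee, with probability $1-\gamma$, at every $\theta\in\Theta$ within distance $r(t)$ of $\theta_*$. Inequality (11) at $s=t$ and Theorem 8(a) give, for $t\ge C\log(1/\gamma)$,

$$c\left(\frac{\log(1/\gamma)}t\right)^{\frac1{2\alpha(a_*)}}\le\ \epsilon^\star(t,\gamma)\ \le\ C\left(\frac{\log(1/\gamma)}t\right)^{\frac1{2\alpha(a_*)}}.$$

## 7. EVALUATION OF THE EXPONENT

We now relate $\alpha$ to the location of the unknown entries. The value $\alpha=0$ is allowed again.

*Proposition 9.* Fix a controllable plant $(A,B)$ with index $\nu$, and let $\bar K$ be sufficiently large for that plant.

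(a) We have $\alpha\le\nu$, with equality if all entries of $A$ are unknown.

(b) Let $q\le n$, and let the unknown entries fill $m\ge1$ columns of $A$. For almost every $(A,B)$, we have $\alpha=1$ if $m<q$, and $\alpha=\lceil n/q\rceil$ if $m\ge q$.

(c) Let $q=1$, let $\mathcal P$ be the set of unknown entries, and let $N$ be the unique deadbeat closed-loop matrix. Then

$$\alpha=\max\{k\ge1:(N^{k-1})_{ji}\ne0\text{ for some }(i,j)\in\mathcal P\}.$$

(d) Every rational number at least one is the exponent of some plant and some set of unknown entries.

*Proof.* (a) Lemma 2 gives $N=A-BK$ with $N^\nu=0$. For bounded $\Delta$,

$$\rho(N+\Delta)^\nu\le\|(N+\Delta)^\nu\|\le C\|\Delta\|.$$

Lemma 4(b) then gives $\Psi(a,r,K)\le Cr^{1/\nu}$ for $r\le1$. Letting $r\to0$ forces $k\le\nu|\beta|$ for every nonzero coefficient.

Suppose now that whole columns are unknown. The perturbation is $DS$, where $S$ selects these columns and $D$ is free. For any deadbeat closed-loop matrix $N$,

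$$\det(zI-N-DS)=z^n\det\Big(I-\sum_{i\ge1}SN^{i-1}D\,z^{-i}\Big).$$

Let $j$ be the least integer with $SN^j=0$. Every term has $k\le j|\beta|$, and the linear term $-\operatorname{tr}(SN^{j-1}D)z^{n-j}$ is nonzero. Therefore

$$\alpha(a,K)=\min\{j:SN^j=0\}. \tag{15}$$

Finally, $N^j=0$ implies $j\ge\nu$, because $(N,B)$ has index $\nu$. Taking $S=I$ proves the equality in (a).

(b) Let $m<q$, and order the states so that $S=[I\ \ 0]$. For almost every $B$, the block $B_1=SB$ has full row rank and $B$ has full column rank. Let the columns of $W$ span $\ker B_1$, so that $B_2W\neq0$. The input $u=-B_1^\dagger SAx+Wu'$ makes $Sx^+=0$. The remaining states are governed by the pair $(A_{22}-B_2B_1^\dagger A_{12},B_2W)$, which is controllable for almost every $A$. A deadbeat choice of $u'$ for this pair gives a nilpotent $N$ with $SN=0$. By (15), $\alpha=1$.

Let $m\ge q$. For almost every $(A,B)$, we have $\nu=\lceil n/q\rceil$ and the matrix $\begin{bmatrix}A&B\\S&0\end{bmatrix}$ is injective. Suppose that $N=A-BK$ is nilpotent, with $SN^j=0$ but $N^j\ne0$. A nonzero $x$ in the range of the last nonzero power of $N$ satisfies $Nx=0$ and $Sx=0$. Then $(x,-Kx)$ lies in the kernel of that matrix, a contradiction. So $SN^j=0$ implies $j\ge\nu$, and (15) and (a) give $\alpha=\nu$.

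(c) With one input, $N$ is a single Jordan block. Let $p_i$ and $p_j'$ be the least powers of $N$ that annihilate $e_i$ and $e_j^T$, respectively. In a Jordan basis, one sees that $G_{ji}=e_j^T(zI-N)^{-1}e_i$ has degree $p_i+p_j'-n$ in $1/z$ if this number is positive, and vanishes otherwise.

Index the unknown entries as $(i_l,j_l)$. The characteristic polynomial is

$$z^n\det\big(I-\operatorname{diag}(\delta)\,[G_{j_li_{l'}}]_{l,l'}\big).$$

The coefficient of $\prod_{l\in U}\delta_l$ is $\pm z^n$ times a principal minor. Each nonzero term of that minor has degree $\sum_{l\in U}(p_{i_l}+p'_{j_l}-n)$. The largest ratio of degree to $|U|$ is therefore attained at a single entry, which gives the formula.

(d) Take $n\ge d$ and a set $\mathcal I$ of $d$ indices modulo $n$. Consider the ring

$$x_i^+=x_{i+1}\quad(i\notin\mathcal I),\qquad x_i^+=a_ix_{i+1}+u_i\quad(i\in\mathcal I).$$

Cancelling the $a_i$ by feedback leaves $d$ actuated chains, so the ring is controllable. That gain gives the characteristic polynomial $z^n-\prod_{i\in\mathcal I}\delta_i$. For every $K$, the coefficient of $\prod_{i\in\mathcal I}\delta_i$ in $\det(A_{a+\delta}-BK)$ is $\pm1$. Hence $\alpha=n/d$. ∎

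## 8. THE EXPONENT IN QUAD-COPTER DYNAMICS

The sampled linear quad-copter model of (Somarakis et al., 2020) has six states. It consists of a two-state vertical subsystem driven by the first input and a four-state lateral subsystem driven by the second. Both are controllable with all eigenvalues equal to one, so $\nu=4$. The unknown parameter of $A$ is a gain from the angle, which is the fifth state, to the second input. Thus $E_1=-b_2e_5^T$, where $b_2$ is the second column of $B$.

For a deadbeat closed-loop matrix $N$, the determinant lemma shows that $\alpha(a,K)$ is the degree of

$$g(\zeta)=\zeta e_5^T(I-\zeta N)^{-1}b_2.$$

This is the response of the angle to a unit pulse in the second input. During that response, the total second input is a polynomial $U(\zeta)$ with $U(0)=1$. It returns the lateral subsystem to rest, so $(1-\zeta)^4$ divides $U$.

The angle is a sampled double integrator, with transfer function $\zeta\pi(\zeta)/(1-\zeta)^2$ and $\deg\pi=1$. Hence $\deg g\ge4$, and Proposition 9(a) gives $\alpha=4$ for large $\bar K$. The guaranteed time drops from order $\gamma^{-2}\epsilon^{-12}$ to order $\epsilon^{-8}\log(1/\gamma)$. By Theorem 8, this order is locally optimal.

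## 9. DISCUSSION

The time needed for $\epsilon$-stabilization is governed by the least sensitive deadbeat gain, where sensitivity is measured only along the unknown directions. The design (5) attains this rate without knowing the exponent, which can change abruptly from one plant to a nearby one.

Our constants are not optimized and may grow quickly with the dimension. Problem (5) is solved only $O(\log t)$ times up to time $t$, and it is quasiconvex for one input, but we claim no polynomial-time implementation. We leave open the case of unknown $B$, and whether unbounded gains or dynamic controllers can lower the exponent when only part of $A$ is unknown.
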